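\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{{\bm\beta}}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{\bf A Short Proof of the Limit Theorem for Quasi-Empirical Residual
Distribution Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression model for a discrete outcome can be checked by comparing its
quasi-empirical residual distribution function with the diagonal. The Gaussian
limit theorem behind this check is delicate, because the function is
discontinuous in the estimated parameters. We give a short proof. It rests on
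the observation that a discontinuity matters only if two fitted cumulative
probabilities lie in the kernel window and the outcome falls between them. One
second-moment bound then removes the estimation error and also yields uniform
consistency. The original statement needs some repairs, which we justify by
counterexamples. In particular, the convergence is uniform in the evaluation
points, but it cannot be weak convergence in the supremum norm.
\end{abstract}

\section{Introduction}\label{sec:intro}

Residual plots are useful only when one knows what they look like under a
correct model. For discrete outcomes, such as numbers of insurance claims, the
probability integral transform is not uniform, and the usual reference line is
lost. \citet{yang2021} recovered it with the quasi-empirical residual
distribution function $\hat U$, a kernel average over the observations whose
fitted distribution function takes a value near the point of interest. A related
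construction for copulas is due to \citet{yang2020}. Theorem 2.1 of
\citet{yang2021} says that the rescaled difference between $\hat U$ and the
identity converges, uniformly, to a Gaussian process with uncorrelated
coordinates.

Two lines of earlier work bear on this theorem. The first concerns kernel
estimators with observed regressors. \citet{schuster1972} established the joint
asymptotic normality of kernel regression at finitely many points, whereas
\citet{nishiyama2011} and \citet{stupfler2016} showed that rescaled kernel
density estimators have no nondegenerate functional limits. The second concerns
estimated regressors (\citealt{mammen2012}). Closest to our problem,
\citet{forzani2023} showed that a root-$n$ consistent index can be plugged into a
Nadaraya--Watson estimator, provided that the kernel is twice continuously
differentiable and the bandwidth satisfies $n\epsilon_n^2\to\infty$. These
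results do not cover $\hat U$, in which the response being smoothed also depends
on the parameter, and does so discontinuously.

The only treatment of $\hat U$ known to us is Yang's. It locates the jumps of
the nearest fitted probability along the linear predictor, studies the resulting
nonsmooth density, and imposes extra smoothness on the kernel to handle
estimated parameters. Its details are in a supplement that was not available to
us, so our comparison is with the route described in the article. In this paper,
we keep Yang's truncated sum of densities, but we never locate a jump. We count
the observations that a jump could affect, and show that there are too few to
matter.

This has three benefits. First, the proof needs only the Lindeberg theorem and
the inequalities of Chebyshev and Hoeffding. Second, the evaluation point is
treated as one more parameter, so uniform consistency comes from the same bound
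that removes the estimation error. Third, the kernel only has to be Lipschitz,
and the model need not depend on the covariates through a single index.

The theorem cannot be taken literally as printed, and we depart from it in the
following ways.
\begin{itemize}
\item Its condition $|K(u)-K(v)|\le\alpha_1|u-v|^2$ forces $K'\equiv0$, so no
kernel satisfies it. We drop this condition.
\item It assumes that pairs of cumulative probabilities have bounded joint
densities, which is impossible in a single-index model with three or more
outcome levels. We use a weaker, local condition.
\item Its conclusion is false if read as weak convergence in the supremum norm.
We prove that the finite-dimensional distributions converge, locally uniformly
in the evaluation points, and that $\hat U$ is uniformly consistent on compact
sets.
\item It allows bandwidths with $n\epsilon_n^2=O(1)$, for which it is false even
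at a single point. We require $n\epsilon_n^2\to\infty$, which is automatic when
$n\epsilon_n^5$ has a positive limit.
\end{itemize}

Section~\ref{sec:method} sets up the argument and states the theorem.
Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conc}
concludes. The assumptions and three lemmas are collected in the Appendix, and
complete proofs follow it as supplementary material.

\section{Methodology}\label{sec:method}
\subsection{Why Not Seek a Functional Limit?}

Let $(\X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\X,Y)$, where the
support of $Y$ is $\{0,1,\ldots\}$ or an initial segment of it. The model assigns
probability $F_k(\x,\bt)$ to $\{Y\le k\}$ given $\X=\x$, and this is continuous
in $\bt\in\mathbb R^p$. We omit the largest value of $k$ if there is one, so that
$0<F_0(\x,\bt)<F_1(\x,\bt)<\cdots<1$. These numbers form the \emph{grid}. For
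$s\in(0,1)$, let $H(s;\x,\bt)$ be the grid point nearest to $s$, with ties
resolved upward, and let $J(s;\x,\bt)$ be its index. At the random covariate
$\X$ and the true parameter $\bb$, we write simply $F_k$, $H_s$ and $J_s$. Since
$J_s$ is a function of $\X$, a correctly specified model satisfies
\begin{equation}\label{eq:cal}
P(Y\le J_s\mid\X)=H_s.
\end{equation}

Let $K$ be a symmetric Lipschitz kernel with $\int K=1$ and compact support,
scaled to vanish outside $(-1,1)$. Put $R_2(K)=\int K^2$ and
$\kappa_2=\int u^2K(u)\,\mathrm du$. With bandwidth $\epsilon=\epsilon_n$, the
quasi-empirical residual distribution function is
\[
\hat U(s;\bt)=\frac{\sum_i w_i(s,\bt)\,1\{Y_i\le J(s;\X_i,\bt)\}}{\sum_i w_i(s,\bt)},
\qquad
w_i(s,\bt)=K\!\left(\frac{H(s;\X_i,\bt)-s}{\epsilon}\right),
\]
taken to be zero if the denominator vanishes. For an estimator $\hat\bb$, let
$\hat Z_n(s)=\sqrt{n\epsilon}\{\hat U(s;\hat\bb)-s\}$. The limit proposed for
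$\hat Z_n$ has independent coordinates, and this alone rules out a functional
limit theorem.

\begin{lemma}\label{lem:no}
Suppose that the finite-dimensional distributions of $(\hat Z_n(s_j))_{j\ge1}$
converge to those of independent normal variables with variances at least
$\sigma^2>0$. Then $\sup_j|\hat Z_n(s_j)|\to\infty$ in probability. Hence
$\hat Z_n$ has no weak limit in the supremum norm on any set containing all the
$s_j$.
\end{lemma}
\begin{proof}
For every $c>0$ and $m\ge1$,
\[
\limsup_n P\Big(\sup_j|\hat Z_n(s_j)|\le c\Big)\le P\big(|N(0,\sigma^2)|\le c\big)^m .
\]
Let $m\to\infty$. Weak convergence would make the supremum bounded in
probability.
\end{proof}

\subsection{Separating the Jumps}\label{sec:split}

Treat $\tau=(t,\bt)$ as a single parameter, write $J_i(\tau)=J(t;\X_i,\bt)$, and
define
\[
S_n(\tau)=\frac1{\sqrt{n\epsilon}}\sum_{i=1}^n w_i(\tau)\big[1\{Y_i\le J_i(\tau)\}-t\big],
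\qquad
D_n(\tau)=\frac1{n\epsilon}\sum_{i=1}^n w_i(\tau).
\]
Then $\hat Z_n(s)=S_n(s,\hat\bb)/D_n(s,\hat\bb)$. At $\tau_0=(s,\bb)$, both $S_n$
and $D_n$ are sums of independent terms. To move away from $\tau_0$, put
$h_i=H(s;\X_i,\bb)$ and $\xi_i=1\{Y_i\le J_i(\tau_0)\}-h_i$. We have the identity
\begin{equation}\label{eq:split}
\sqrt{n\epsilon}\,\{S_n(\tau)-S_n(\tau_0)\}=T_1(\tau)+T_2(\tau)+T_3(\tau),
\end{equation}
where
\begin{align*}
T_1(\tau)&=\sum_i\big\{w_i(\tau)(h_i-t)-w_i(\tau_0)(h_i-s)\big\},\\
T_2(\tau)&=\sum_i\{w_i(\tau)-w_i(\tau_0)\}\,\xi_i,\\
T_3(\tau)&=\sum_i w_i(\tau)\big[1\{Y_i\le J_i(\tau)\}-1\{Y_i\le J_i(\tau_0)\}\big].
\end{align*}

Because $K$ is symmetric, the weights depend only on the distance from $t$ to
the grid, which does not jump. The sum $T_1$ is therefore small term by term, and
$T_2$ is a Lipschitz process that is centered by \eqref{eq:cal}. All the jumps
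are in $T_3$. An observation contributes to $T_3$ only if two of its grid points
are close to $s$ and its outcome falls between their indices. The second
requirement has conditional probability $O(\epsilon)$, precisely because the two
grid points are close. This extra factor allows us to bound $T_3$ by counting,
with no need for cancellation.

\subsection{Asymptotics}\label{sec:asym}

Let $f_k$ be the density of $F_k$, and let $g=\sum_k f_k$. Fix $0<s_L<s_U<1$, and
let $V\subset(s_L,s_U)$ be an open set on which $g>0$. The largest set considered
by \citet{yang2021} is $\{s\in[s_L,s_U]:g(s)>0\}$. Passing to its interior removes
at most the two trimming points, and these are covered as soon as the assumptions
hold slightly beyond them.

Call two distinct points $s$ and $t$ \emph{unlinked} if, for each $k\ne l$, the
law of $(F_k,F_l)$ has a bounded density, possibly zero, on some neighborhood of
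$(s,t)$. Under Yang's joint density assumption, any two distinct points are
unlinked. The same holds for every binary model. If each $F_k$ is a continuous,
strictly decreasing function of one index, then $(F_k,F_l)$ lies on a strictly
increasing curve, so each $s$ is unlinked with all but countably many $t$.

Let $Z$ be the Gaussian process on $V$ with independent coordinates
\[
Z(s)\sim N\!\left(\frac{\kappa_2\,g'(s)\sqrt{R_\epsilon}}{g(s)},\
\frac{R_2(K)\,s(1-s)}{g(s)}\right).
\]

\begin{theorem}\label{thm}
Let the model be correctly specified, and let Assumptions
\ref{as:tail}--\ref{as:root} hold. Suppose that
$n\epsilon_n^5\to R_\epsilon\in[0,\infty)$ and $n\epsilon_n^2\to\infty$.
\begin{enumerate}
\item[(i)] For pairwise unlinked $s_1,\ldots,s_m\in V$,
\[
\big(\hat Z_n(s_1),\ldots,\hat Z_n(s_m)\big)\rightsquigarrow
\big(Z(s_1),\ldots,Z(s_m)\big).
\]
The joint distribution functions converge uniformly over $\mathbb R^m$ and over
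every compact set of such tuples $(s_1,\ldots,s_m)$.
\item[(ii)] For every compact $V_0\subset V$,
$\sup_{s\in V_0}|\hat U(s;\hat\bb)-s|\to0$ in probability.
\end{enumerate}
\end{theorem}

The mean, variance and covariance in (i) are those stated by \citet{yang2021},
and (ii) is the uniform convergence to the diagonal on which the plot relies.
Since $g$ is bounded, the variances of $Z$ are bounded away from zero. By
Lemma~\ref{lem:no}, part (i) therefore cannot be upgraded to weak convergence in
the supremum norm on any infinite set of pairwise unlinked points.

\section{Examples}\label{sec:examples}

Three examples explain the other restrictions in Theorem~\ref{thm}. In each,
$\X=(1,X_1)^\top$, where $X_1$ has an infinitely differentiable density $f$ that
is positive exactly on $(1/4,1/2)$. We take $F_0(\x,\bt)=-\x^\top\bt$ for $\bt$
near $\bb=(0,-1)^\top$, so that $F_0=X_1$. The grids below have one point, or two
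points a fixed distance apart, and Assumptions \ref{as:tail}--\ref{as:lip} are
immediate.

\textit{Small bandwidths.} Let $Y$ be binary, $s=3/8$, $n\epsilon\to\infty$ and
$n\epsilon^2=O(1)$. For $\bb_n=(2\epsilon,-1)^\top$, we have
$\hat U(s;\bb_n)=\hat U(s+2\epsilon;\bb)$. No observation receives weight at both
$s$ and $s+2\epsilon$, and $\epsilon\sqrt{n\epsilon}\to0$. By
Lemma~\ref{lem:mom} and the Lindeberg theorem,
$\sqrt{n\epsilon}\{\hat U(s;\bb)-s\}$ and $\sqrt{n\epsilon}\{\hat U(s;\bb_n)-s\}$
converge jointly to two independent copies of $Z(s)$. Let $\hat\bb$ be whichever
of $\bb$ and $\bb_n$ gives the larger value. It satisfies
Assumption~\ref{as:root}, yet $\hat Z_n(s)$ converges to the maximum of the two
copies rather than to $Z(s)$.

\textit{Linked points.} Let $Y$ have three levels, with
$F_1(\x,\bt)=F_0(\x,\bt)+1/4$, and take $s=3/8$, $t=5/8$ and $\hat\bb=\bb$. Almost
surely $J_s=0$, $J_t=1$ and $H_s-s=H_t-t$, so the two points use identical
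weights. Wherever these weights are nonzero,
\[
\E\big[\{1(Y\le0)-s\}\{1(Y\le1)-t\}\mid\X\big]=s(1-t)+O(\epsilon).
\]
The Gaussian limit of $(\hat Z_n(s),\hat Z_n(t))$ thus has covariance
$R_2(K)s(1-t)/f(3/8)$, and its correlation is $3/5$.

\textit{Points near a zero of $g$.} Let $Y$ be binary, $V=(1/4,1/2)$ and
$\hat\bb=\bb$. Since $P(X_1<1/4+2\epsilon)=o(\epsilon^5)=o(1/n)$, all weights at
$1/4+\epsilon$ vanish with probability tending to one. Uniform consistency
therefore need not extend from compact subsets to the whole of $V$.

\section{Conclusions}\label{sec:conc}

We derived the Gaussian limit and the uniform consistency of the quasi-empirical
residual distribution function from the decomposition \eqref{eq:split}. The
discontinuities are negligible because nearby grid points enclose little
probability.

The result has two limitations. First, as in the original theorem, the bandwidth
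is deterministic. Second, it does not calibrate a test based on
$\sup_s|\hat Z_n(s)|$. Lemma~\ref{lem:no} shows that such a statistic needs a
different normalization.

\appendix
\section{Additional Theoretical Results}\label{sec:assume}

The four assumptions correspond, in order, to Assumptions B.1--B.4 of
\citet{yang2021}. As there, the density of $H_s$ is the version given by
transformation of variables, $f_{H_s}(t)=\sum_k f_k(t)P(J_s=k\mid F_k=t)$, where
we use the conditional law of $\X$ given $F_k=t$.

\begin{assumption}\label{as:tail}
There are integers $a_n\to\infty$ such that, with $g_n=\sum_{k\le a_n}f_k$, we
have $f_{H_s}(s+\epsilon_n)\ge g_n(s+\epsilon_n)$ for all large $n$ and all
$s\in[s_L,s_U]$. Moreover, $P(J_s\ge a_n)=o(\epsilon_n^2)$ for each such $s$.
\end{assumption}

The inequality is the property that defines the sequence $a_n$ in Yang's
assumption. The event $\{J_s\ge a_n\}$ is, up to a null set, the event written
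there as $\{\mu>M_s^{a_n}\}$.

\begin{assumption}\label{as:smooth}
On $V$, each $f_k$ is continuously differentiable, $g$ is bounded, and
$\sum_k f_k'$ converges locally uniformly.
\end{assumption}

The last clause is our reading of Yang's standing assumption that $g$ may be
differentiated term by term. It gives $g_n\to g$ and $g_n'\to g'$ locally
uniformly. The closing remark shows that, when $R_\epsilon>0$, the smoothness of
$g$ assumed by Yang can take its place. We need no second derivatives.

\begin{assumption}\label{as:lip}
Let $d(s;\x,\bt)=|H(s;\x,\bt)-s|$. There is a constant $\alpha$ such that
$|d(s;\x,\bt)-d(s;\x,\bt')|\le\alpha|\bt-\bt'|$ for all $\x$, all $s\in V$, and
all $\bt,\bt'$ in a neighborhood of $\bb$.
\end{assumption}

\begin{assumption}\label{as:root}
$\hat\bb-\bb=O_p(n^{-1/2})$.
\end{assumption}

Vectors carry the maximum norm. From now on, $V_0\subset V$ is compact, $n$ is
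large, and $W_s=(s-\epsilon,s+\epsilon)$. Constants $C$ do not depend on $n$ or
$s$, and all limits and order symbols are uniform in $s\in V_0$. The first two
lemmas deal with the true parameter.

\begin{lemma}\label{lem:window}
Let Assumptions \ref{as:tail} and \ref{as:smooth} hold, and let $\epsilon\to0$.
The probability that $W_s$ contains two or more of the $F_k$ is $o(\epsilon^2)$.
For every bounded measurable $\phi$ vanishing outside $(-1,1)$,
\begin{equation}\label{eq:expand}
\E\,\phi\!\left(\frac{H_s-s}{\epsilon}\right)
=\epsilon\,g_n(s)\int\phi(u)\,\mathrm du
+\epsilon^2g'(s)\int u\phi(u)\,\mathrm du+o(\epsilon^2).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:mom}
Let the model be correctly specified, let Assumptions \ref{as:tail} and
\ref{as:smooth} hold, and let $n\epsilon^5\to R_\epsilon$. Then
\begin{align*}
\E S_n(s,\bb)&\to\kappa_2g'(s)\sqrt{R_\epsilon},
&\Var\, S_n(s,\bb)&\to R_2(K)s(1-s)g(s),\\
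\E D_n(s,\bb)&\to g(s),
&\Var\, D_n(s,\bb)&=O\{1/(n\epsilon)\}.
\end{align*}
If $s_n\to s$ and $t_n\to t$, where $s,t\in V$ are unlinked, then the covariance
of $S_n(s_n,\bb)$ and $S_n(t_n,\bb)$ tends to zero.
\end{lemma}

The third lemma perturbs the point and the parameter together. Fix $M>0$, put
$\delta=M/\sqrt n$, and let $B_s$ be the cube $\{\tau:|\tau-(s,\bb)|\le\delta\}$.
Let $N_s$ be the number of $i$ with $d(s;\X_i,\bb)<2\epsilon$. It is binomial,
with success probability at most $\int_{s-2\epsilon}^{s+2\epsilon}g$, so
\begin{equation}\label{eq:N}
\Var\, N_s\le\E N_s\le Cn\epsilon.
\end{equation}

\begin{lemma}\label{lem:pert}
Under the conditions of Theorem~\ref{thm}, there are random variables $\Delta_s$
with $\E\Delta_s^2\to0$ such that, for all $\tau\in B_s$,
\[
|S_n(\tau)-S_n(s,\bb)|\le\Delta_s,
\qquad
|D_n(\tau)-D_n(s,\bb)|\le C\,\frac{\delta}{\epsilon}\,\frac{N_s}{n\epsilon}.
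\]
\end{lemma}

\section*{Supplementary Material: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Apply Assumption~\ref{as:tail} at $t-\epsilon$ and integrate over $t\in W_s$:
\begin{equation}\label{eq:hit}
\int_{W_s}g_n\le\sum_k P\big\{F_k\in W_s,\ J(F_k-\epsilon;\X,\bb)=k\big\}
\le P(H_s\in W_s).
\end{equation}
For the second inequality, note that on the $k$th event no grid point lies in
$(F_k-2\epsilon,F_k)$, so $F_k$ is the lowest grid point in $W_s$. The events are
thus disjoint, and each implies $H_s\in W_s$.

Since $J_s$ is nondecreasing in $s$, we have
$P(J_s\ge a_n)\le\rho_n:=P(J_{s_U}\ge a_n)=o(\epsilon^2)$. Let $L$ count the
indices $k\le a_n$ with $F_k\in W_s$ and $k\ne J_s$. By \eqref{eq:hit},
\[
\E L=\int_{W_s}g_n-P(H_s\in W_s,\ J_s\le a_n)\le\rho_n.
\]
If $W_s$ contains two grid points, it contains $H_s$ and a neighbor of $H_s$, so
$L\ge1$ or $J_s\ge a_n$. This has probability at most $2\rho_n$. Next,
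\[
\bigg|\phi\!\left(\frac{H_s-s}{\epsilon}\right)
-\sum_{k\le a_n}\phi\!\left(\frac{F_k-s}{\epsilon}\right)\bigg|
\le\|\phi\|_\infty\{L+1(J_s>a_n)\},
\]
so the left side of \eqref{eq:expand} equals
$\epsilon\int\phi(u)g_n(s+\epsilon u)\,\mathrm du+o(\epsilon^2)$. Finally,
Assumption~\ref{as:smooth} and the mean value theorem give
$g_n(s+\epsilon u)=g_n(s)+\epsilon ug'(s)+o(\epsilon)$, uniformly for $|u|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Let $w=K\{(H_s-s)/\epsilon\}$ and $\psi_s=w\{1(Y\le J_s)-s\}$. By \eqref{eq:cal},
\[
\E(\psi_s\mid\X)=w(H_s-s),\qquad
\E(\psi_s^2\mid\X)=w^2\{s(1-s)+O(\epsilon)\}.
\]
Taking $\phi(u)=K(u)$, $K(u)^2$ and $uK(u)$ in \eqref{eq:expand} gives
\[
\E w=\epsilon\{g(s)+o(1)\},\quad
\E w^2=\epsilon\{R_2(K)g(s)+o(1)\},\quad
\E\psi_s=\epsilon^3\{\kappa_2g'(s)+o(1)\}.
\]
The four moment statements follow. The covariance is
$\epsilon^{-1}\E(\psi_{s_n}\psi_{t_n})+o(1)$, and for any fixed $b$,
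\[
\E|\psi_{s_n}\psi_{t_n}|\le
C\sum_{k,l\le b}P(F_k\in W_{s_n},F_l\in W_{t_n})
+C\int_{W_{s_n}\cup W_{t_n}}\sum_{k>b}f_k.
\]
The terms with $k=l$ vanish for large $n$, and those with $k\ne l$ are
$O(\epsilon^2)$ because $s$ and $t$ are unlinked. Divide by $\epsilon$, let
$n\to\infty$, and then let $b\to\infty$, using the locally uniform convergence of
$\sum_k f_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
As $n\epsilon^2\to\infty$, we have $\delta/\epsilon\to0$, and we may assume that
$r:=\epsilon+(1+\alpha)\delta\le2\epsilon$ and
$[s-2\epsilon,s+2\epsilon]\subset V$. The distance to a set is 1-Lipschitz, so
Assumption~\ref{as:lip} makes $d(t;\x,\bt)$ Lipschitz in $(t,\bt)\in B_s$ with
constant $1+\alpha$. Consequently, only the observations counted by $N_s$ can
have nonzero weight anywhere on $B_s$, and
\begin{equation}\label{eq:w}
|w_i(\tau)-w_i(\tau')|\le C|\tau-\tau'|/\epsilon,\qquad\tau,\tau'\in B_s.
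\end{equation}
This proves the bound for $D_n$. It remains to bound each term of
\eqref{eq:split}, over all of $B_s$, by a variable with second moment
$o(n\epsilon)$.

\textit{The term $T_1$.} Its $i$th summand is
$\{w_i(\tau)-w_i(\tau_0)\}(h_i-s)+w_i(\tau)(s-t)$, which vanishes unless
$|h_i-s|<2\epsilon$. Thus $|T_1|\le C\delta N_s$ by \eqref{eq:w}, and
$\delta^2\E N_s^2=O(n\epsilon^2)$ by \eqref{eq:N}.

\textit{The term $T_2$.} We use Kolmogorov's dyadic chaining argument (see
\citealt[Section 2.2]{vdvw1996}). Condition on the covariates, and let
$\|\cdot\|_q$ be the conditional $L^q$ norm with $q=2(p+1)$. The $\xi_i$ are
independent and centered, and each ranges over an interval of length one. The
inequality of \citet{hoeffding1963},
$P(|\sum c_i\xi_i|>u)\le2\exp(-2u^2/\sum c_i^2)$, integrates to
$\|\sum c_i\xi_i\|_q\le C(\sum c_i^2)^{1/2}$. By \eqref{eq:w},
\[
\|T_2(\tau)-T_2(\tau')\|_q\le C\sqrt{N_s}\,|\tau-\tau'|/\epsilon.
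\]
Halving the sides of $B_s$ a total of $j$ times gives $2^{j(p+1)}$ cubes, each
with its center at distance $2^{-j}\delta$ from the center of its parent. The
largest of the corresponding increments of $T_2$ has norm at most
$2^{j(p+1)/q}=2^{j/2}$ times the bound for one increment. Since $T_2$ is
continuous and $T_2(\tau_0)=0$, each value of $T_2$ is a sum of such increments,
one from each level. Hence
\[
\Big\|\sup_{B_s}|T_2|\Big\|_q
\le C\sqrt{N_s}\,\frac{\delta}{\epsilon}\sum_{j\ge1}2^{j/2}2^{-j},
\]
and so $\E\sup_{B_s}T_2^2\le C(\delta/\epsilon)^2\,\E N_s=o(n\epsilon)$.

\textit{The term $T_3$.} Let $W'=(s-r,s+r)$. Suppose that the $i$th summand is
nonzero at some $\tau=(t,\bt)\in B_s$, and put $k=J_i(\tau)$. We first show that
$F_k(\X_i,\bb)\in W'$. For $0\le u\le1$, let $\bt_u=\bt+u(\bb-\bt)$ and
$\gamma(u)=F_k(\X_i,\bt_u)$. If $v$ is close to $u$, then by continuity
$\gamma(v)$ is the point nearest to $\gamma(u)$ on the grid with parameter
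$\bt_v$. When $\gamma(u)\in V$, Assumption~\ref{as:lip} at the point $\gamma(u)$
therefore reads $|\gamma(v)-\gamma(u)|\le\alpha\delta|v-u|$. So $\gamma$ has speed
at most $\alpha\delta$ while it is in $V$. It starts less than $\epsilon+\delta$
from $s$, because $w_i(\tau)\ne0$, and hence it never leaves $W'$.

The nearest grid point $h_i$ then lies in $W'$ too. Since the two indicators in
the summand differ, $Y_i$ exceeds the smaller of $k$ and $J_i(\tau_0)$ but not the
larger. Observation $i$ thus belongs to the event
\[
A=\{F_{Y-1}\text{ and }F_Y\text{ are both grid points in }W'\},
\]
which does not depend on $\tau$. It follows that $|T_3|\le CQ$, where $Q$ is the
number of observations in $A$.

Given $\X$, the probability of $A$ is the sum of the gaps between consecutive
grid points in $W'$. It is at most $4\epsilon$, and it is zero unless $W'$
contains two grid points. In that case, either $W_s$ contains two or
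$W'\setminus W_s$ contains one. By Lemma~\ref{lem:window},
\[
\E Q\le4n\epsilon\Big\{o(\epsilon^2)+\int_{W'\setminus W_s}g\Big\}
=o(n\epsilon^3)+O(n\epsilon\delta)=o(\sqrt{n\epsilon}),
\]
where we used $n\epsilon^5=O(1)$. As $Q$ is binomial,
$\E Q^2\le\E Q+(\E Q)^2=o(n\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Assumption~\ref{as:root}, it suffices to bound the estimation error on the
event $|\hat\bb-\bb|\le\delta$, for each fixed $M$.

(i) Let $s_{jn}\to s_j$, where $s_1,\ldots,s_m\in V$ are pairwise unlinked. The
vector $(S_n(s_{jn},\bb))_{j\le m}$ is a sum of independent terms bounded by
$C/\sqrt{n\epsilon}\to0$. By the Lindeberg theorem, it converges to the normal law
with the means and diagonal covariance matrix of Lemma~\ref{lem:mom}. Lemmas
\ref{lem:mom} and \ref{lem:pert}, with \eqref{eq:N}, give
\[
S_n(s_{jn},\hat\bb)=S_n(s_{jn},\bb)+o_p(1),\qquad
D_n(s_{jn},\hat\bb)=g(s_j)+o_p(1).
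\]
Dividing, $(\hat Z_n(s_{jn}))_{j\le m}\rightsquigarrow(Z(s_j))_{j\le m}$. The
vectors $(Z(s_{jn}))_{j\le m}$ have the same limit. Its distribution function is
continuous, so both sequences of distribution functions converge uniformly on
$\mathbb R^m$. Every sequence in a compact set of tuples has a convergent
subsequence, and the stated uniformity follows.

(ii) Choose a set $G\subset V_0$ of $O(\sqrt n)$ points such that every point of
$V_0$ is within $\delta$ of $G$. Each $(t,\hat\bb)$ with $t\in V_0$ then lies in
$B_s$ for some $s\in G$. The variables $D_n(s,\bb)$ and $N_s/(n\epsilon)$ have
variances $O\{1/(n\epsilon)\}$, and $\sqrt n/(n\epsilon)\to0$. By Chebyshev's
inequality, they are within $o_p(1)$ of their means simultaneously for all
$s\in G$. Lemma~\ref{lem:pert} now gives $D_n(t,\hat\bb)=g(t)+o_p(1)$ uniformly on
$V_0$, where $g$ is bounded away from zero. For the numerator,
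\[
\E\sum_{s\in G}\{|S_n(s,\bb)|+\Delta_s\}^2=O(\sqrt n),
\]
so $\sup_{t\in V_0}|S_n(t,\hat\bb)|=O_p(n^{1/4})$. Therefore
\[
\sup_{t\in V_0}|\hat U(t;\hat\bb)-t|
=O_p\big(n^{1/4}/\sqrt{n\epsilon}\big)
=O_p\big\{(n\epsilon^2)^{-1/4}\big\}=o_p(1).\qedhere
\]
\end{proof}

\noindent\textit{Remark (not used above).} Suppose that
$\epsilon_n/\epsilon_{n+1}$ is bounded, as it is when $R_\epsilon>0$. Then the
last clause of Assumption~\ref{as:smooth} can be replaced by continuous
differentiability of $g$. Dini's theorem gives $g_n\to g$ locally uniformly. Let
$n_0=n$, and let $n_{j+1}$ be the first index after $n_j$ with
$\epsilon_{n_{j+1}}\le\epsilon_{n_j}/2$. For a window $W$ with center $t$ and
half-width $\epsilon_{n_{j+1}}$, inequality \eqref{eq:hit} gives
\[
\int_W g_{n_{j+1}}\le P(H_t\in W)\le\int_W g_{n_j}+\rho_{n_j}.
\]
At most $C\epsilon_n/\epsilon_{n_j}$ such windows cover $W_s$, and
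$g_{n_{j+1}}-g_{n_j}$ has constant sign. Summing over $j$ yields
$\int_{W_s}(g-g_n)\le C\epsilon_n\sum_j\rho_{n_j}/\epsilon_{n_j}=o(\epsilon_n^2)$.
Hence \eqref{eq:expand} holds with $g(s)$ in place of $g_n(s)$, and the rest of
the proof is unchanged.

\end{document}
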